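# The Exact Error Rate of Bayesian Monte Carlo: From Interior Cancellation to Boundary Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Monte Carlo (BMC) estimates an integral by fitting the minimum-norm kernel interpolant at $n$ i.i.d. nodes and integrating the fit. For a Matérn kernel of Sobolev order $s$ on the unit cube in $\mathbb R^d$, the known error bound is $n^{-s/d}$, while the best randomized algorithms achieve $n^{-s/d-1/2}$. We determine where BMC lies between these rates. For every $d\ge1$ and every real $s>d/2$, its largest root-mean-square error over the Sobolev unit ball is of exact order $n^{-s/d-1/(2d)}$. BMC is therefore polynomially better than existing guarantees, yet it is minimax optimal only in dimension one. The obstruction is a bias created by the boundary. The upper bound rests on a locality estimate for minimum-norm interpolation at random nodes. The lower bound shows that a boundary must increase the posterior variance by an amount that a nearly unbiased rule cannot account for.

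## 1 Introduction

Gaussian process models are a standard tool for integrating functions that are expensive to evaluate (O'Hagan 1991). The simplest such method is Bayesian Monte Carlo (Rasmussen and Ghahramani 2003). It draws i.i.d. nodes, interpolates the observed values, and reports the integral of the interpolant.

Existing analyses let an adversary choose the integrand after seeing the nodes, which leads to the rate $n^{-s/d}$. In applications the integrand is fixed first, and errors in different regions can cancel. The optimal rate for randomized algorithms is then $n^{-s/d-1/2}$. Briol et al. (2019) pointed out this gap immediately after their convergence theorem on the cube. To our knowledge it has remained open: *Does BMC benefit from the randomness of its nodes? If so, does it gain the full Monte Carlo factor $n^{-1/2}$?*

**Contributions:** We answer both questions for the uniform distribution on the cube and every Matérn kernel.

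**(a) A faster rate:** Unmodified BMC has root-mean-square error $O(n^{-s/d-1/(2d)})$. The bound has no logarithmic factors and needs no sample splitting or regularization.

**(b) A matching lower bound:** The bias alone is of this order. For $d\ge2$, BMC therefore misses the optimal rate by the factor $n^{(d-1)/(2d)}$.

**(c) Locality of interpolation:** Both bounds use an estimate showing that the interpolation error near a point is controlled by nearby data. It covers fractional $s$ and allows nodes to be arbitrarily close together.

### 1.1 Prior Art

**Kernel quadrature at random nodes:** Briol et al. (2019, Theorem 1) proved the worst-case rate $n^{-s/d+\epsilon}$ on the cube. Ehler, Gräf, and Oates (2019) obtained $(\log n/n)^{s/d}$ on closed manifolds. Krieg and Sonnleitner (2020, 2021) removed the logarithm on convex domains and on manifolds. For our setting, the survey of Mahsereci and Karvonen (2026, Theorem 5.7) gives expected error $O(n^{-s/d})$ for a fixed integrand. See Bandoni, Robert, and Stoehr (2026) for further recent work on randomized nodes. No argument through the worst-case error can improve the exponent $s/d$.

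**Optimal randomized integration:** The rate $n^{-s/d-1/2}$ goes back to Bakhvalov (1959); see also Novak (1988). It can be attained with i.i.d. uniform nodes (Krieg, Novak, and Sonnleitner 2022). The usual method corrects a fitted surrogate with fresh samples, and Oates, Girolami, and Chopin (2017) and Cai, Lam, and Scarlett (2023) do this with kernels. Gains without splitting are known for explicit local rules, including the random trapezoidal rule (Yakowitz, Krimmel, and Szidarovszky 1978) and nearest-neighbor control variates (Leluc et al. 2023). BMC differs in that each weight depends on every node.

**Techniques:** We adapt several known ideas:

- inequalities for functions with scattered zeros (Narcowich, Ward, and Wendland 2005);
- energy decay of Lagrange functions (Hangelbroek, Narcowich, and Ward 2010) and nonlocal Caccioppoli inequalities (Di Castro, Kuusi, and Palatucci 2016);
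- subadditive energies, variance inequalities and random regularity scales from stochastic homogenization (Dal Maso and Modica 1986; Gloria and Otto 2011; Armstrong and Smart 2016);
- lower bounds obtained by inserting points into a point process (Last, Peccati, and Schulte 2016).

Rhee (1994) proved a strictly positive boundary term for a different subadditive functional, the random traveling salesperson tour.

## 2 Problem Setup

**Kernel:** Fix $d\ge1$, a real $s>d/2$, and a positive definite matrix $\Sigma$. Let $k$ be the stationary kernel with spectral density proportional to $(1+\xi^T\Sigma\xi)^{-s}$. This is the Matérn kernel of smoothness $s-d/2$ with arbitrary length scales. Its reproducing kernel Hilbert space on the cube is $H^s([0,1]^d)$, with an equivalent norm. Let $\mathcal F$ be the unit ball of this space. Positive constants $c,C$ depend only on $d,s,\Sigma$, unless a subscript indicates otherwise.

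**Estimator:** Draw $x_1,\dots,x_n$ independently and uniformly from the cube. With $\mathbf K=(k(x_i,x_j))_{i,j}$, the minimum-norm interpolant and the BMC error are
$$\hat f(x)=\sum_{i,j}k(x,x_i)(\mathbf K^{-1})_{ij}f(x_j),\qquad e_n(f)=\int_{[0,1]^d}(f-\hat f).$$

**Rescaling:** We dilate space so that the nodes have unit density. Put $L=n^{1/d}$, $\lambda=1/L$ and $\Omega=(0,L)^d$, and let $X\subset\Omega$ be the dilated nodes. Equip $H=H^s(\mathbb R^d)$ with the inner product
$$\langle u,u'\rangle=\int a(\xi)\,\widehat u(\xi)\overline{\widehat{u'}(\xi)}\,d\xi,\qquad a(\xi)=(\lambda^2+\xi^T\Sigma\xi)^s,$$
where hats now denote the unitary Fourier transform. We write $\|\cdot\|$ for this norm, $\|\cdot\|_p$ for Lebesgue norms, and $A$ for the Fourier multiplier with symbol $a$.

For $Y\subset\mathbb R^d$, let $V_Y=\{u\in H:u|_Y=0\}$, and let $Q_Y$ be the orthogonal projection onto $V_Y$. For $g\in L^2$, put $G_Yg=Q_YA^{-1}g$. This is the unique element of $V_Y$ with
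$$\langle G_Yg,\phi\rangle=\int g\phi\qquad\text{for all }\phi\in V_Y.\tag{1}$$

**Error representer:** The interpolation residual of $f\in H$ is $Q_Xf$. The integration error is therefore
$$\int_\Omega Q_Xf=\langle v,f\rangle,\qquad v:=G_X1_\Omega.\tag{2}$$
Up to normalization, $\|v\|^2=\int_\Omega v$ is the posterior variance of the integral, and $\|\mathbb Ev\|$ is the largest bias over the unit ball.

## 3 A Motivating Example

The following formal calculation is not used in the proofs. Take $d=s=\Sigma=1$ and let $L\to\infty$. The nodes become a Poisson process on the half-line, and $\|u\|^2=\int(u')^2$. The representer vanishes at the nodes, solves $-v''=1$ between them, and has $v'(0)=0$. Averaging over the exponential gaps gives
$$\mathbb Ev(x)=\tfrac12+\tfrac12(1+x)e^{-x}.$$
The constant is invisible to the norm and causes no bias. The boundary term gives $\|\mathbb Ev\|^2$ of order one. In dimension $d$ there are about $L^{d-1}$ boundary cells, which suggests $\|\mathbb Ev\|^2\asymp L^{d-1}$.

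For general $s$ and $d$ we have no formula for $\mathbb Ev$, and its boundary term might conceivably vanish. The example suggests how to rule this out. Since $\|v\|^2=\int_\Omega v$, the area under the boundary term equals the extra posterior variance caused by the boundary. We can study that quantity by comparing separate quadrature rules on adjacent cubes with one joint rule.

## 4 Main Results

**Theorem 1 (Exact rate of BMC).** *For every $d\ge1$ and $s>d/2$, and all sufficiently large $n$,*
$$c\,n^{-\frac sd-\frac1{2d}}\le\sup_{f\in\mathcal F}|\mathbb Ee_n(f)|\le\sup_{f\in\mathcal F}\big(\mathbb Ee_n(f)^2\big)^{1/2}\le C\,n^{-\frac sd-\frac1{2d}}.$$

The theorem follows from two statements about the representer, both proved in the Supplementary Material.

**Proposition 1 (Upper bound).** *For $n\ge2$ and $f\in H$, we have $\mathbb E\langle v,f\rangle^2\le CL^{d-1}\|f\|^2$.*

**Proposition 2 (Boundary bias).** *For all sufficiently large $n$, we have $\|\mathbb Ev\|^2\ge cL^{d-1}$.*

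**From the representer to Theorem 1.** The set $\mathcal F$ consists of the restrictions of functions in the unit ball of the kernel's space on $\mathbb R^d$. Dilation multiplies that norm by $L^{d/2-s}$, up to a fixed constant, and multiplies integrals by $L^d$. By (2), an error of order $L^{(d-1)/2}$ on the unit ball of $H$ corresponds to an error of order $L^{-s-d/2}L^{(d-1)/2}=L^{-s-1/2}$ on $\mathcal F$. The middle inequality is Jensen's. ∎

**Corollary 1.** *BMC attains the optimal randomized rate $n^{-s/d-1/2}$ if and only if $d=1$. Moreover, for every sequence $t_n\to\infty$, there is a single $f\in\mathcal F$ with*
$$\limsup_n\,t_n\,n^{s/d+1/(2d)}\,|\mathbb Ee_n(f)|=\infty.$$

The second claim is the uniform boundedness principle applied to the functionals $f\mapsto\mathbb Ee_n(f)$. Other rules attain the optimal rate from the same nodes, so the loss for $d\ge2$ is due to the BMC weights.

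## 5 Conclusions and Future Directions

On the cube, random nodes improve the BMC error by exactly the factor $n^{-1/(2d)}$ over its worst-case rate. Since $\Sigma$ is arbitrary, the same holds on every parallelepiped.

Our proofs use the fact that the cube tiles space. They do not cover curved domains or nonuniform densities. It would also be useful to identify the leading constant and to treat integrands whose smoothness differs from that of the kernel.

## Organization of the Supplementary Material

1. Section A states the locality estimate and derives its consequences.
2. Sections B and C prove Propositions 1 and 2.
3. Section D proves the locality estimate.
4. Section E proves the Sobolev inequalities used throughout.

## A Locality of minimum-norm interpolation

### A.1 Notation and basic estimates

Balls $B(x,r)$ are open. A set $Y$ is *$h$-dense in $E$* if every point of $E$ is within distance $h$ of a point of $Y$. A radius is *dyadic* if it belongs to $\{1,2,4,\dots\}$.

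Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$, and put $\chi_{x,r}=\chi((\cdot-x)/r)$. Fix the exponents
$$m=s+\tfrac{d+1}2,\qquad\tau=\tfrac{2s-1}4>0,\qquad0<\alpha<\min(1,s-\tfrac d2).$$

Define the local energy $|u|_B^2=|u|_{H^s(B)}^2+\lambda^{2s}\|u\|_{L^2(B)}^2$, where the first term is the top-order Sobolev–Slobodeckij seminorm. Then $\|u\|\asymp|u|_{\mathbb R^d}$, uniformly in $\lambda$. For disjoint balls $B_j$ and any $r>0$, it follows that
$$\sum_j|u|_{B_j}^2\le C\|u\|^2,\qquad\int|u|_{B(x,r)}^2\,dx\le Cr^d\|u\|^2.\tag{3}$$

**Lemma 1 (Sobolev inequalities).** *There is $\epsilon_0>0$ such that the following hold for functions in $H$, uniformly in $\lambda,r>0$.*

*(i) If $\phi$ is supported in $B(x,2r)$, then $\|\chi_{x,r}\phi\|\le C\|\phi\|$ and*
$$\|\phi\|_\infty\le Cr^{s-d/2}\|\phi\|,\qquad|\phi(y)-\phi(y')|\le Cr^{s-d/2-\alpha}|y-y'|^\alpha\|\phi\|.$$

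*(ii) Suppose that $\lambda r\ge1$, or that the zeros of $u$ are $\epsilon_0r$-dense in a ball of radius $r/(8\sqrt d)$ contained in $B(x,r)$. Then $\|\chi_{x,r}u\|\le C|u|_{B(x,2r)}$.*

*(iii) If the zeros of $u$ are $h$-dense in $\mathbb R^d$, then $\|u\|_2\le Ch^s\|u\|$.*

*(iv) If $\phi$ has compact support disjoint from the support of $u$, then*
$$|\langle u,\phi\rangle|\le C\iint|u(y)|\,|\phi(y')|\,|y-y'|^{-d-2s}\,dy\,dy'.$$

*(v) If the zeros of each of $u_0,u_1$ are $\delta r$-dense in $\mathbb R^d$, with $\delta\le1$, then*
$$|\langle\chi_{x,r}u_1,u_0\rangle-\langle u_1,\chi_{x,r}u_0\rangle|\le C\delta\|u_0\|\|u_1\|.$$

Let $\epsilon<\min(\epsilon_0,1/(8\sqrt d))$ be a small positive constant, fixed in Section D.

**Definition 1 (Regular radius).** A dyadic $R$ is *regular for $(Y,x)$* if, for every integer $i\ge0$, the set $Y$ is $\epsilon(1+i)R$-dense in $B(x,2^{i+1}R)$. The smallest such radius is $R_Y(x)$.

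Regularity is preserved when $R$ is doubled or $Y$ is enlarged.

**Lemma 2 (Moments).** *Suppose a random set $Y$ misses any given ball of radius $\rho$ with probability at most $e^{-c\rho^d}$. Then $\sup_x\mathbb ER_Y(x)^q\le C_q$ for every $q>0$.*

**Proof.** Cover $B(x,2^{i+1}R)$ by $C2^{id}$ balls of radius $\epsilon(1+i)R/2$. If $R$ is not regular, then for some $i$ one of these balls misses $Y$. For large $R$, this gives
$$\mathbb P(R_Y(x)>R)\le C\sum_i2^{id}e^{-c((1+i)R)^d}\le Ce^{-cR}.\qquad∎$$

We apply Lemma 2 to two kinds of sets.

- The first is the complement of a cube tiled by translates of $\Omega$, together with at least $n/2$ independent uniform points in each tile. A ball $B$ either meets the complement or is missed with probability at most $e^{-|B|/2}$.
- The second is $X+L\mathbb Z^d$. A ball of radius $\rho>\sqrt dL$ always meets this set. A smaller ball projects onto volume at least $c\rho^d$ of the torus $\mathbb R^d/L\mathbb Z^d$, so the hypothesis again holds.

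### A.2 The locality estimate

In the next two lemmas, $R$ is regular for $(Y,x)$. We write $r_i=2^iR$ and $\chi_i=\chi_{x,r_i}$.

**Lemma 3 (Locality).** *Let $u,f\in H$ and $D\in[0,\infty]$. Suppose that $u$ vanishes on $Y\cap B(x,D)$, and that $\langle u,\phi\rangle=\langle f,\phi\rangle$ for every $\phi\in V_Y$ supported in $B(x,D)$. Put*
$$F_i=\sup\{\langle f,\phi\rangle:\phi\in V_Y,\ \operatorname{supp}\phi\subset B(x,2r_i),\ \|\phi\|\le1\}.$$
*Then*
$$\|\chi_0u\|\le C\sum_{i\ge0}2^{-mi}F_i+C\sum_{i:\,9r_i>D}2^{-(s+d/2)i}\|\chi_iu\|.$$

When $f=0$, this and Lemma 1(i) give
$$|u(x)|\le CR^{2s}\sum_{i:\,9r_i>D}r_i^{-s-d/2}\|\chi_iu\|.\tag{4}$$

**Lemma 4 (Bounded sources).** *Let $w=G_Yg$, where $g\in L^2$ and $|g|\le1$. Then*
$$\|\chi_iw\|\le Cr_i^{d/2}((1+i)R)^s,\qquad|w(x)|\le CR^{2s}.\tag{5}$$
*If $g=0$ on $B(x,D)$, then also*
$$|w(x)|\le CR^{2s+1+\tau}(1+D)^{-1-\tau}.\tag{6}$$

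**Proof.** Take $f=A^{-1}g$. The zeros of a test function in the definition of $F_i$ are $(1+i)R$-dense in $\mathbb R^d$. Cauchy–Schwarz and Lemma 1(iii) give $F_i\le Cr_i^{d/2}((1+i)R)^s$.

Apply Lemma 3 with $D=\infty$, starting from the regular radius $r_i$. It gives $\|\chi_iw\|\le C\sum_j2^{-mj}F_{i+j}$. Together with Lemma 1(i), this proves (5).

If $g=0$ on $B(x,D)$, then $F_i=0$ unless $2r_i>D$. Hence
$$|w(x)|\le CR^{2s}\sum_{i:\,2r_i>D}(1+i)^s2^{-(s+1/2)i}.$$
Every index in this sum satisfies $2^i\ge(1+D)/(3R)$, and $s+\frac12>1+\tau$. This proves (6). ∎

### A.3 Adding nodes outside the cube

For $x\in\Omega$, let $D(x)=\operatorname{dist}(x,\Omega^c)$. Put $Y_0=X\cup\Omega^c$.

**Lemma 5 (Exterior nodes).** *Let $Y$ be a random set with $Y\cap\Omega=X$, and put $u=v-G_Y1_\Omega$. For every $K\ge0$,*
$$\mathbb E\|u\|^2\le CL^{d-1},\qquad\mathbb E\int_{\{x\in\Omega:D(x)\ge K\}}|u|\le C(1+K)^{-2\tau}L^{d-1}.$$

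**Proof.** We have $V_{Y_0}\subset V_Y\subset V_X$. By (1), the function $u\in V_X$ is orthogonal to $V_Y$. Therefore
$$\|u\|^2=\langle v,u\rangle=\int_\Omega u.\tag{7}$$
For each $x\in\Omega$, estimate (4) applies with the set $Y_0$, the radius $R(x)=R_{Y_0}(x)$, and $D=D(x)$.

Lemma 1(ii) applies to $u$ at every dyadic $r\ge R(x)$. Indeed, if $r>L$, then $\lambda r>1$. If $r\le L$, then $\Omega\cap B(x,r)$ contains a ball of radius $r/(4\sqrt d)$. Each point of the concentric ball of half that radius is within $\epsilon r$ of a point of $Y_0$. That point lies in $\Omega$, so it belongs to $X$ and is a zero of $u$.

Summing over dyadic $r$, we obtain
$$|u(x)|\le CR(x)^{2s}\sum_{9r>D(x)}r^{-s-d/2}|u|_{B(x,2r)}.$$
By Cauchy–Schwarz and (3),
$$\int_{\{D\ge K\}}|u|\le C\|u\|Z_K,\qquad Z_K=\sum_{9r>K}r^{-s}\Big(\int_{\{x\in\Omega:D(x)<9r\}}R(x)^{4s}\,dx\Big)^{1/2}.$$
The last domain of integration has volume at most $CrL^{d-1}$. Lemma 2 and Minkowski's inequality give
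$$(\mathbb EZ_K^2)^{1/2}\le C(1+K)^{1/2-s}L^{(d-1)/2}.$$
Taking $K=0$ and using (7) yields $\|u\|\le CZ_0$, which proves the first claim. The second follows by Cauchy–Schwarz, since $2\tau=s-\frac12$. ∎

## B Proof of Proposition 1

Lemma 5 lets us choose the exterior nodes freely. We make one choice for the variance and another for the bias:
$$w_0=G_{Y_0}1_\Omega,\qquad w_1=G_{Y_1}1_\Omega,\qquad Y_1=X+L\mathbb Z^d.$$
By Lemma 5, the standard deviation of $\langle v,f\rangle$ is within $CL^{(d-1)/2}\|f\|$ of that of $\langle w_0,f\rangle$. Its mean is within the same amount of the mean of $\langle w_1,f\rangle$. It therefore suffices to prove
$$\operatorname{Var}\langle w_0,f\rangle\le C\|f\|^2,\qquad\|\mathbb Ew_1\|^2\le CL^{d-1}.$$

**Bounding the variance.** Let $F(x,r)$ be the supremum of $\langle f,\phi\rangle$ over unit vectors $\phi\in H$ supported in $B(x,2r)$. By Lemma 1(i) and (iv), two such vectors with centers $x,x'$ have inner product at most $C(1+|x-x'|/r)^{-d-2s}$ in absolute value.

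If the centers range over a lattice $y+r\mathbb Z^d$, the Gram matrix thus has bounded absolute row sums. Hence $\sum_{x\in y+r\mathbb Z^d}F(x,r)^2\le C\|f\|^2$. Integrating over $y\in[0,r)^d$ gives $\|F(\cdot,r)\|_2\le Cr^{d/2}\|f\|$. Since $m>d/2$, the deterministic function
$$S(x)=\sum_{r\text{ dyadic}}r^{-m}F(x,r)$$
satisfies $\|S\|_2\le C\|f\|$.

Let $p$ be the last node of $X$. Put $Y'=Y_0\setminus\{p\}$ and $R=R_{Y'}(p)$. The operator $\Pi=Q_{Y'}-Q_{Y_0}$ is an orthogonal projection. For any $\phi\in H$, the function $(1-\chi_{p,R})Q_{Y'}\phi$ belongs to $V_{Y_0}$, so
$$\|\Pi\phi\|=\operatorname{dist}(Q_{Y'}\phi,V_{Y_0})\le\|\chi_{p,R}Q_{Y'}\phi\|.$$
Deleting $p$ changes $\langle w_0,f\rangle$ by $\langle\Pi A^{-1}1_\Omega,\Pi f\rangle$. By (5) and Lemma 3 with $D=\infty$, this change is at most $CR^{s+d/2}\cdot R^mS(p)$ in absolute value.

The Efron–Stein inequality bounds the variance by the sum, over all nodes, of the expected squared change caused by deleting that node. The point $p$ is independent of $Y'$, and $|\Omega|=n$. Lemma 2 therefore gives
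$$\operatorname{Var}\langle w_0,f\rangle\le Cn\,\mathbb ES(p)^2=C\int_\Omega S^2\le C\|f\|^2.$$

**Bounding the bias.** The law of $Y_1$ is invariant under all translations. Thus $\bar G=\mathbb EG_{Y_1}$ commutes with translations and is a Fourier multiplier on $L^2$, say with symbol $\gamma$. From $0\preceq G_{Y_1}\preceq A^{-1}$ we get $0\le\gamma\le1/a$.

By (5) and Lemma 2, $\|\bar Gg\|_\infty\le C\|g\|_\infty$ for $g\in L^2\cap L^\infty$. Symmetry of $\bar G$ gives the same bound in $L^1$, and Riesz–Thorin interpolation gives it in $L^2$. Hence $\gamma\le C$, and
$$a\gamma^2\le C\min(a,1)\le C\lambda^{2s}+C\sum_{j=1}^d\min(|\xi_j|^{2s},1).$$
The function $1_\Omega$ is a product of indicators of $(0,L)$, whose Fourier transform is bounded by $C/|t|$. Using Plancherel's identity in the other $d-1$ variables,
$$\|\mathbb Ew_1\|^2=\int a\gamma^2|\widehat{1_\Omega}|^2\le CL^{d-2s}+CL^{d-1}\int_{\mathbb R}\frac{\min(|t|^{2s},1)}{t^2}\,dt\le CL^{d-1}.$$
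The last step uses $2s>1$. ∎

## C Proof of Proposition 2

Put $b=L^{-(d-1)/2}\|\mathbb Ev\|$. We must show that $b\ge c$.

Fix an integer $M\ge3$ and tile $U=(0,ML)^d$ by $M^d$ translates $\Omega_j$ of $\Omega$. In each tile, independently draw a set $X_j$ of $n$ uniform nodes. Define
$$Y=U^c\cup\bigcup_jX_j,\qquad v_j=G_{X_j}1_{\Omega_j},\qquad w=G_Y1_U,\qquad z=\sum_jv_j-w.$$
The $v_j$ are translates of independent copies of $v$. Bars denote expectations. Constants in this section do not depend on $M$, although the required size of $n$ may.

By (1), we have $\|v_j\|^2=\int_{\Omega_j}v_j$, $\langle v_j,w\rangle=\int_{\Omega_j}w$, and $\|w\|^2=\int_Uw$. Expanding $\|z\|^2$ and using independence gives
$$\mathbb E\|z\|^2=\sum_j\int_{\Omega_j}(\bar v_j-\bar w)+\sum_{j\ne l}\langle\bar v_j,\bar v_l\rangle.\tag{8}$$
We will show that the left side is at least a constant times the total area of the faces. The right side is much smaller unless $b\ge c$.

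Let $U'=[L,(M-1)L]^d$ and $\omega_n=\sup_{x,x'\in U'}|\bar w(x)-\bar w(x')|$.

**Lemma 6 (The joint representer has a flat mean).** *For fixed $M$, we have $\omega_n\to0$. There are constants $M_0$ and $c_1>0$ such that $\bar w\ge c_1$ on $U'$ whenever $M\ge M_0$ and $n$ is large.*

**Lemma 7 (Strict gain across faces).** *There is $c_2>0$ such that $\mathbb E\|z\|^2\ge c_2M^dL^{d-1}$ whenever $M\ge M_0$ and $n$ is large.*

### C.1 Finalizing the proof of Proposition 2

Let $D_j$ denote distance to $\Omega_j^c$, and write
$$v_j-w=(v_j-G_Y1_{\Omega_j})-G_Y1_{U\setminus\Omega_j}.$$
Apply Lemma 5 to the first term, and (6) with Lemma 2 to the second. For $K\ge0$, this gives
$$\int_{\{x\in\Omega_j:D_j(x)\ge K\}}|\bar v_j-\bar w|\le C(1+K)^{-\tau}L^{d-1}.\tag{9}$$

We control the remaining layer with a function that has vanishing moments. Choose a bounded $\vartheta$ supported in $[0,2]$, equal to $1$ on $[0,1]$, with $\int t^i\vartheta(t)\,dt=0$ for $0\le i<\lceil s\rceil$. A suitable polynomial on $(1,2]$ achieves this. For $K\ge1$ and $L>4K$, set
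$$\theta_1(t)=\vartheta(t/K)+\vartheta((L-t)/K),\qquad\psi(x)=\prod_{i=1}^d(1_{(0,L)}-\theta_1)(x_i),\qquad\theta=1_\Omega-\psi.$$
Then $|\psi|\le C$, and $\psi$ vanishes almost everywhere outside $\{x\in\Omega:D(x)\ge K\}$.

By telescoping, $\theta$ is a sum of $d$ product functions. Each has one factor $\theta_1(x_i)$, and its other factors are bounded and supported in $[0,L]$. The vanishing moments give $\int|\widehat{\theta_1}(t)|^2|t|^{-2s}\,dt\le C_K$. Since $a(\xi)\ge c|\xi_i|^{2s}$, we obtain
$$\int\theta=0,\qquad\|\theta\|_1\le C_KL^{d-1},\qquad\int|\widehat\theta|^2/a\le C_KL^{d-1}.\tag{10}$$

Translate $\psi$ and $\theta$ to a tile $\Omega_j\subset U'$. Then
$$\int_{\Omega_j}(\bar v_j-\bar w)=\int\psi(\bar v_j-\bar w)+\int\theta\bar v_j-\int\theta\bar w\le\big(CK^{-\tau}+C_Kb+C_K\omega_n\big)L^{d-1}.$$
The first term is bounded by (9). The second is bounded by Cauchy–Schwarz and the last estimate in (10). The third is bounded by the first two statements in (10).

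At most $2dM^{d-1}$ tiles lie outside $U'$. Each contributes at most $CL^{d-1}$, by (9) with $K=0$. The second sum in (8) is at most $M^{2d}b^2L^{d-1}$. Dividing (8) by $M^dL^{d-1}$ and applying Lemma 7, we find
$$c_2\le C/M+CK^{-\tau}+C_K\omega_n+C_Kb+M^db^2.$$
Fix $M\ge M_0$ and $K$ so that the first two terms sum to at most $c_2/2$. By Lemma 6, the third is at most $c_2/4$ for large $n$. Thus $C_Kb+M^db^2\ge c_2/4$, which bounds $b$ away from zero. ∎

### C.2 Proof of Lemma 6

Fix $D\ge1$ and let $L>2D$. For $x\in U'$, the ball $B(x,D)$ lies in $U$ and meets at most $2^d$ tiles. The numbers of nodes in these pieces are independent binomials, and given these numbers the nodes are uniform. By Poisson approximation, $(Y-x)\cap B(0,D)$ is within $CD^{2d}/n$ in total variation of a unit-rate Poisson process on the ball.

For $x,x'\in U'$, we can therefore couple copies $Y^1$ of $Y-x$ and $Y^2$ of $Y-x'$ so that they agree on $B(0,D)$ except with probability $CD^{2d}/n$. Let $w^1,w^2$ be the corresponding translated copies of $w$. Put $u=w^1-w^2$ and $R=\max(R_{Y^1}(0),R_{Y^2}(0))$.

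When the sets agree, $w^1$ and $w^2$ have the same nodes and the same source in $B(0,D)$. Hence (4) applies to $u$, and (5) gives
$$|u(0)|\le CR^{2s}\sum_{i:\,9\cdot2^iR>D}(1+i)^s2^{-si}\le CR^{2s}(R/D)^{1/2}.$$
When they disagree, we still have $|u(0)|\le CR^{2s}$. Lemma 2 and Cauchy–Schwarz yield $\omega_n\le CD^{-1/2}+CD^dn^{-1/2}$. Letting $n\to\infty$ and then $D\to\infty$ proves the first claim.

For the second, divide $U$ into at least $2|U|$ equal cubes of side comparable to one. There are $|U|=M^dn$ nodes in $U$, so at least $|U|$ of these cubes have no node in their interior. Place a translate of a fixed nonnegative smooth bump in each of $|U|$ empty cubes, and let $\phi\in V_Y$ be the sum.

Then $\int\phi\ge c|U|$ and $\|\phi\|^2\le C\|\phi\|_{H^{\lceil s\rceil}}^2\le C|U|$. By (1),
$$\int_Uw=\|w\|^2\ge\Big(\int\phi\Big)^2\Big/\|\phi\|^2\ge c|U|.$$
Also $|\bar w|\le C$ by (5), and $|U\setminus U'|\le2d|U|/M$. For large $M$, the average of $\bar w$ over $U'$ is thus at least $c/2$. The second claim now follows from $\omega_n\to0$. ∎

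### C.3 Proof of Lemma 7

The sum $\sum_jv_j$ is additive over the tiles. The function $w$ is not, because a node on either side of a face forces $w$ to be small nearby. We measure this with a mixed difference.

Let $x\in U'$ lie on the common face of tiles $\Omega_j$ and $\Omega_l$, at distance at least one from their other faces. Let $p$ and $q$ be the first nodes of $X_j$ and $X_l$. Put $Y^-=Y\setminus\{p,q\}$ and $R=R_{Y^-}(x)$.

For $\eta\in(0,1)$, independently draw $p'$ and $q'$ uniformly from the half-balls $E_j=B(x,\eta)\cap\Omega_j$ and $E_l=B(x,\eta)\cap\Omega_l$. For a function $T$ of the nodes, define
$$\Delta T=T^{pq}-T^{p'q}-T^{pq'}+T^{p'q'},$$
where superscripts give the positions of the two distinguished nodes.

**Step 1: The mixed difference is large.** No $v_i$ depends on both distinguished nodes, so $\Delta w=-\Delta z$. The function $\Delta w$ vanishes on $Y^-$. Lemma 1(i) and (ii) give
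$$|\Delta w(x)|\le CR^{s-d/2}|\Delta z|_{B(x,2R)}.$$

The radius $R$ is regular for all four configurations. Each of $w^{p'q},w^{pq'},w^{p'q'}$ has a zero within distance $\eta$ of $x$. By (5) and the Hölder bound in Lemma 1(i), each has absolute value at most $C\eta^\alpha R^{2s}$ at $x$. Since $w^{pq}=w$,
$$|w(x)|\le C\eta^\alpha R^{2s}+CR^{s-d/2}|\Delta z|_{B(x,2R)}.$$

Fix $R_0\ge1$ and let $B=B(x,2R_0)$. Use the last bound when $R\le R_0$, and (5) otherwise. By Lemmas 2 and 6,
$$c_1\le\mathbb E|w(x)|\le C/R_0+C\eta^\alpha+CR_0^{s-d/2}\,\mathbb E|\Delta z|_B.$$
Choose the constants $R_0$ and $\eta$ so that the first two terms sum to at most $c_1/2$. Then $\mathbb E|\Delta z|_B\ge c$.

**Step 2: Return to the original law.** Let $T\ge0$ be symmetric in the nodes of each tile. The density of $p'$ relative to $p$ is $n1_{E_j}/|E_j|$. Averaging over the labels gives
$$\mathbb ET^{p'q}=\mathbb E[TJ_j],\qquad\mathbb ET^{pq'}=\mathbb E[TJ_l],\qquad\mathbb ET^{p'q'}=\mathbb E[TJ_jJ_l],$$
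where $J_j=\#(X_j\cap E_j)/|E_j|$ and $J_l$ is defined likewise. These variables are independent, and their second moments are at most $1+1/|E_j|\le C$.

Take $T=|z|_B$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E|\Delta z|_B\le C(\mathbb E|z|_B^2)^{1/2}$. Hence $\mathbb E|z|_B^2\ge c$.

**Step 3: Sum over the faces.** For large $L$, there are at least $cM^dL^{d-1}$ admissible points $x$ whose balls $B(x,2R_0)$ are disjoint. The first inequality in (3) completes the proof. ∎

## D Proof of Lemma 3

Constants in this section are independent of $\epsilon$. Put $N_i=\|\chi_iu\|$. This sequence is bounded, by Lemma 1(ii) applied when $\lambda r_i\ge1$. Call $i$ *inner* if $9r_i\le D$, and *outer* otherwise. Let
$$O=\sum_{i\text{ outer}}2^{-(s+d/2)i}N_i.$$
If $0$ is outer, there is nothing to prove.

Fix an inner $i$ and write $r=r_i$. Split $u=u_1+u_2$ with $u_1=\chi_{i+2}u$, and put $u_0=\chi_iu=\chi_iu_1$. Then
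$$N_i^2=\langle u,\chi_iu_0\rangle+\big[\langle\chi_iu_1,u_0\rangle-\langle u_1,\chi_iu_0\rangle\big]-\langle u_2,\chi_iu_0\rangle.\tag{11}$$

**The source term.** The function $\chi_iu_0$ belongs to $V_Y$ and is supported in $B(x,2r)$. Its norm is at most $CN_i$ by Lemma 1(i). So the first term in (11) is at most $CF_iN_i$.

**The commutator.** Every point of $B(x,8r)$ is within $\epsilon(3+i)R\le3\epsilon r$ of a point of $Y$. That point lies in $B(x,9r)$, so it is a zero of $u$. Both $u_0$ and $u_1$ vanish outside $B(x,8r)$. Their zeros are therefore $3\epsilon r$-dense in $\mathbb R^d$, and Lemma 1(v) bounds the bracket by $C\epsilon N_iN_{i+2}$.

**The tail.** The function $u_2$ vanishes on $B(x,4r)$. Apply Lemma 1(iv) and split into dyadic shells:
$$|\langle u_2,\chi_iu_0\rangle|\le C\|u_0\|_1\sum_{j\ge3}r_{i+j}^{-d-2s}\|\chi_{i+j}u\|_1.$$
Lemma 1(iii) gives $\|u_0\|_1\le C\epsilon^sr^{s+d/2}N_i$. If $i+j$ is inner, the zeros of $\chi_{i+j}u$ are $(1+j)r$-dense in $\mathbb R^d$. Using Lemma 1(iii) in that case and Lemma 1(i) otherwise,
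$$\|\chi_{i+j}u\|_1\le\begin{cases}Cr_{i+j}^{d/2}((1+j)r)^sN_{i+j},&i+j\text{ inner},\\Cr_{i+j}^{s+d/2}N_{i+j},&i+j\text{ outer}.\end{cases}$$

**Combining the bounds.** Both $\epsilon$ and $\epsilon^s$ are at most $\sqrt\epsilon$. Thus (11) gives
$$N_i\le CF_i+C\sqrt\epsilon\sum_{\substack{j\ge1\\i+j\text{ inner}}}(1+j)^s2^{-(2s+d/2)j}N_{i+j}+C2^{(s+d/2)i}O.$$
Multiply by $2^{-mi}$ and sum over inner $i$. Because $s+d/2<m<2s+d/2$, the finite quantity $W=\sum_{i\text{ inner}}2^{-mi}N_i$ satisfies
$$W\le C\sum_i2^{-mi}F_i+C\sqrt\epsilon\,W+CO.$$
Fix $\epsilon$ so that $C\sqrt\epsilon\le\frac12$. The lemma follows from $N_0\le W$. ∎

## E Useful results about Sobolev functions

We prove Lemma 1. The substitution $u\mapsto u(x+r\,\cdot)$ replaces $\lambda$ by $\lambda r$, and multiplies both $\|u\|$ and $|u|_B$ by $r^{s-d/2}$. In (i), (ii) and (v), we may therefore take $x=0$ and $r=1$. Write $B=B(0,2)$.

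**Proof of (i).** For $\phi$ supported in $B$, the Poincaré inequality gives $\|\phi\|_{H^s}\le C|\phi|_{H^s(\mathbb R^d)}\le C\|\phi\|$. The claims follow from the embedding $H^s\subset C^\alpha$ and the bound $\|\chi\phi\|\le C(\|\phi\|_{H^s}+\lambda^s\|\phi\|_2)$.

**Proof of (ii).** Multiplication by $\chi$ maps $H^s(B)$ boundedly into $H^s(\mathbb R^d)$. It therefore suffices to show $\|u\|_{H^s(B)}\le C|u|_B$. If $\lambda\ge1$, this holds because $|u|_B$ controls both the seminorm and the $L^2(B)$ norm.

Otherwise, let $B'$ be the ball in the hypothesis. The Bramble–Hilbert lemma, valid also for fractional orders (Dupont and Scott 1980), gives a polynomial $P$ of degree less than $s$ with $\|u-P\|_{H^s(B)}\le C|u|_B$. By Sobolev embedding, $|P|\le C|u|_B$ at every zero of $u$ in $B$. Equivalence of norms on polynomials then gives
$$\sup_{B'}|P|\le C|u|_B+\epsilon_0\sup_B|\nabla P|\le C|u|_B+C\epsilon_0\sup_{B'}|P|.$$
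For small $\epsilon_0$, the last term can be absorbed. Hence $\|P\|_{H^s(B)}\le C|u|_B$, as required.

**Proof of (iii).** Apply (i) and (ii) with $r=h/\epsilon_0$ to get $|u(x)|^2\le Cr^{2s-d}|u|_{B(x,2r)}^2$. Integrate over $x$ and use (3).

**Proof of (iv).** A linear change of variables reduces to $\Sigma=I$. Away from the origin, the convolution kernel of $(\lambda^2-\Delta)^s$ is the Bessel kernel
$$c_{d,s}\,|y|^{-d-2s}\,(\lambda|y|)^{s+d/2}K_{s+d/2}(\lambda|y|).$$
Here $K_\nu$ is the modified Bessel function, and $c_{d,s}=0$ for integer $s$. The claim follows because $t^\nu K_\nu(t)$ is bounded on $(0,\infty)$ for $\nu>0$.

**Proof of (v).** The quantity to be bounded equals
$$(2\pi)^{-d/2}\Big|\iint\big(a(\xi)-a(\zeta)\big)\,\widehat\chi(\xi-\zeta)\,\widehat{u_1}(\zeta)\overline{\widehat{u_0}(\xi)}\,d\zeta\,d\xi\Big|.$$
The function $\beta=1+a^{1/(2s)}$ is at least one and is Lipschitz, uniformly in $\lambda$. Since $2s>1$, the mean value theorem gives
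$$|a(\xi)-a(\zeta)|\le C(1+|\xi-\zeta|)^{s+1/2}\,\beta(\xi)^{s-1/2}\beta(\zeta)^{s-1/2}.$$
As $\widehat\chi$ decays rapidly, Young's inequality bounds the integral by $C\prod_{j=0}^1\|\beta^{s-1/2}\widehat{u_j}\|_2$.

By (iii), $\|u_j\|_2\le C\delta^s\|u_j\|$, and hence $\|\beta^s\widehat{u_j}\|_2\le C\|u_j\|$. Hölder's inequality now gives
$$\|\beta^{s-1/2}\widehat{u_j}\|_2\le\|\beta^s\widehat{u_j}\|_2^{1-1/(2s)}\|u_j\|_2^{1/(2s)}\le C\sqrt\delta\,\|u_j\|.$$
Multiplying the bounds for $j=0$ and $j=1$ completes the proof. ∎
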